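\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Weight Spectrum of Binary Linear Codes\\ Obtained by Doubling: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Afanassiev and Davydov expressed the weight spectrum of a binary linear code obtained by the doubling construction through the spectrum of the starting code. We derive their recursion by averaging two values of one polynomial. The proof has no case analysis and needs only the binomial theorem. It gives a single formula for all weights and all code distances. For distance 4 this is exactly their theorem; for smaller distances it supplies terms missing from their statement. The same identity gives the spectrum after any number of doublings in closed form, for instance for Panchenko codes.
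\end{abstract}

\section{Introduction}
The probability of undetected error of a linear code on a binary symmetric channel is determined by its weight spectrum. For codes of distance 4, which are used to protect computer memory, an important source of examples is the doubling construction. It produces the extended Hamming codes, the Panchenko codes and, up to equivalence, all quasi-perfect binary linear codes of distance 4, redundancy $r\ge5$ and length at least $2^{r-2}+2$.

Afanassiev and Davydov \cite[Theorem 7]{AD} found how the spectrum changes under doubling. They count sets of columns of a parity check matrix with zero sum. Even and odd weights are treated separately, and in each case the count branches again on the parity of the number of repeated columns.

We replace this count by a substitution in the weight enumerator, see Theorem \ref{th_main}. Its proof is self-contained and uses neither the dual code nor the MacWilliams identities. It also puts no restriction on the code distance. The formulas of \cite{AD} are stated for distance at most 4, but below 4 their limits of summation must be corrected, see Remark \ref{rem_limits}.

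\section{The doubling construction and known results}
All codes below are binary and linear. As in \cite{AD}, a code $\mathcal{C}_r$ of redundancy $r$ has length $n_r$, distance $d_r$, a parity check matrix $H_r$, and $A_w^{(r)}$ words of weight $w$. We write $|a|$ for the weight of a vector $a$. The weight enumerator of $\mathcal{C}_r$ is
\begin{equation*}
W_r(x,y)=\sum_{w=0}^{n_r}A_w^{(r)}x^{n_r-w}y^w.
\end{equation*}

\begin{definition}
The code $\mathcal{C}_r$ is obtained from $\mathcal{C}_{r-1}$ by \emph{doubling} if
\begin{equation}\label{eq_doubl}
H_r=\left[\begin{array}{c|c}
0\ldots0&1\ldots1\\ \hline
H_{r-1}&H_{r-1}
\end{array}\right].
\end{equation}
In this situation we put $m=n_{r-1}=\frac12n_r$.
\end{definition}

Repeated doubling of the zero code $\{00\}$ gives the extended Hamming codes. Repeated doubling of $\{00000,11111\}$ gives the Panchenko codes $\Pi_r$, $r\ge5$, of length $5\cdot2^{r-4}$ \cite{Panchenko}. The next result explains the interest in the construction. Our proofs do not use it.

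\begin{theorem}\label{th_DT}
\emph{\cite{DT}} Let $r\ge5$ and $n_r\ge2^{r-2}+2$. Up to equivalence, every $[n_r,n_r-r,4]$ code that is quasi-perfect (has covering radius $2$) is obtained by $r-g-2$ doublings from a code of length $2^g+1$, for some $g\in\{0,2,3,\ldots,r-3\}$.
\end{theorem}

The earlier work closest to ours is the following.

$\bullet$ The recursion for the spectrum is due to \cite{AD}. The idea of grouping the words of $\mathcal{C}_r$ by the sum of their two halves is also present there, in the language of column sets.

$\bullet$ Spectra of the dual codes are found in \cite[Theorem 8]{AD} and in \cite{DMP}. One can also reach identity \eqref{eq_enum} below from the dual recursion, by applying the MacWilliams identity to both $\mathcal{C}_r$ and $\mathcal{C}_{r-1}$. Our argument avoids all three of these steps.

$\bullet$ Doubling is the case of Plotkin's $|u|u+v|$ construction \cite{Plotkin} in which $u$ runs over the even weight code. Ma \cite{Ma} relates the spectrum of a code ensemble based on that construction to the spectra of its components.

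$\bullet$ Giving each half of a word its own variable (the split weight enumerator) and selecting even weights by a change of sign are classical devices, see \cite[Chapter 5]{MWS}. Our contribution is the observation that they suffice here.

\section{Weight spectrum after one doubling}
In the sums below, a term containing $A_i^{(r-1)}$ with $i>m$ is understood to be zero.

\begin{theorem}\label{th_main}
Let $\mathcal{C}_r$ be obtained by doubling from any binary linear code $\mathcal{C}_{r-1}$ of length $m$. Then
\begin{equation}\label{eq_enum}
W_r(1,z)=\tfrac12\left[W_{r-1}(1+z^2,2z)+(1-z^2)^m\right].
\end{equation}
Consequently, for $0\le w\le 2m$,
\begin{equation}\label{eq_spect}
A_w^{(r)}=E_w+\sum_{0\le j<w/2}2^{w-2j-1}A_{w-2j}^{(r-1)}\binom{m-w+2j}{j},
\end{equation}
where $E_w=\binom{m}{w/2}$ if $4$ divides $w$, and $E_w=0$ otherwise.
\end{theorem}

\begin{proof}
Let $a,b\in\mathbb{F}_2^m$. By \eqref{eq_doubl}, the word $(a|b)$ lies in $\mathcal{C}_r$ if and only if $a+b\in\mathcal{C}_{r-1}$ and $|b|$ is even. Independently in each position, a zero of $a+b$ arises as $0+0$ or $1+1$, and a one arises as $1+0$ or $0+1$. Hence
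\begin{equation}\label{eq_split}
\sum_{a,b:\ a+b\in\mathcal{C}_{r-1}}s^{|a|}t^{|b|}=W_{r-1}(1+st,\,s+t).
\end{equation}
Average \eqref{eq_split} over the two points $(s,t)=(z,z)$ and $(z,-z)$. On the left the terms with odd $|b|$ cancel, leaving $W_r(1,z)$. On the right the second point gives $W_{r-1}(1-z^2,0)=(1-z^2)^m$. This proves \eqref{eq_enum}.

Written out, the right side of \eqref{eq_enum} is
\begin{multline*}
\tfrac12\left[(1+z^2)^m+(1-z^2)^m\right]\\
+\sum_{i=1}^{m}2^{i-1}A_i^{(r-1)}z^i(1+z^2)^{m-i}.
\end{multline*}
By the binomial theorem, the coefficient of $z^w$ is $E_w$ in the first line and the sum in \eqref{eq_spect}, with $i=w-2j$, in the second.
\end{proof}

The two formulas of \cite[Theorem 7]{AD} are \eqref{eq_spect} with its zero terms left out. The quantity $\Delta_v^{(r)}$ of that paper is our $E_{2v}$.

\begin{corollary}\label{cor_AD}
In Theorem \ref{th_main}, let $d_r=4$. Then
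\begin{align}
A_{2v}^{(r)}&=E_{2v}+\sum_{j=0}^{v-2}2^{2v-2j-1}A_{2v-2j}^{(r-1)}\tbinom{m-2v+2j}{j},\label{eq_even}\\
A_{2v+1}^{(r)}&=\sum_{j=0}^{v-2}2^{2v-2j}A_{2v+1-2j}^{(r-1)}\tbinom{m-2v-1+2j}{j}.\label{eq_odd}
\end{align}
\end{corollary}

\begin{proof}
For $w\in\{2v,2v+1\}$, each term of \eqref{eq_spect} with $j>v-2$ has a factor $A_i^{(r-1)}$ with $1\le i\le3$. This factor is zero, since $c\in\mathcal{C}_{r-1}$ implies $(c|0)\in\mathcal{C}_r$.
\end{proof}

\begin{remark}\label{rem_limits}
In \cite{AD}, formulas \eqref{eq_even} and \eqref{eq_odd} are stated for $d_r\le4$. They cannot both hold if $d_r\le3$, because at weight $d_r$ they would give $A_{d_r}^{(r)}=0$. For example, doubling $\{000,111\}$ gives a $[6,3,3]$ code with $W_3(1,z)=1+4z^3+3z^4$, whereas the sum in \eqref{eq_odd} is empty for $v=1$. Only the upper limits are at fault. By \eqref{eq_spect}, the formulas hold for every distance once $v-2$ is replaced by $v-1$ in \eqref{eq_even} and by $v$ in \eqref{eq_odd}. Thus Theorem \ref{th_main} covers every code admitted in \cite[Theorem 7]{AD}.
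\end{remark}

\section{On repeated doubling}
In homogeneous form, \eqref{eq_enum} reads
\begin{equation}\label{eq_hom}
2W_r(x,y)=W_{r-1}(x^2+y^2,2xy)+(x^2-y^2)^{n_r/2}.
\end{equation}
The substitution $(x,y)\mapsto(x^2+y^2,2xy)$ squares both $x+y$ and $x-y$, so the recursion is easy to solve. Put
\begin{align*}
P_N&=\tfrac12\left[(x+y)^N+(x-y)^N\right],\\
Q_N&=\tfrac12\left[(x+y)^N-(x-y)^N\right].
\end{align*}

\begin{corollary}\label{cor_iter}
Let $\mathcal{C}_r$ be obtained from a binary linear code $\mathcal{C}_{r-k}$ by $k\ge1$ doublings, and let $N=2^k$. Then
\begin{equation}\label{eq_iter}
NW_r(x,y)=W_{r-k}(P_N,Q_N)+(N-1)(x^2-y^2)^{n_r/2}.
\end{equation}
\end{corollary}

\begin{proof}
For $k=1$ this is \eqref{eq_hom}. Suppose that \eqref{eq_iter} holds, and double once more. The substitution above turns $P_N$, $Q_N$, $x^2-y^2$ into $P_{2N}$, $Q_{2N}$, $(x^2-y^2)^2$. So, by \eqref{eq_hom},
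\begin{align*}
&2NW_{r+1}(x,y)\\
&\quad=NW_r(x^2+y^2,2xy)+N(x^2-y^2)^{n_r}\\
&\quad=W_{r-k}(P_{2N},Q_{2N})+(2N-1)(x^2-y^2)^{n_r}.
\end{align*}
As $n_r=n_{r+1}/2$, this is \eqref{eq_iter} for $k+1$ doublings.
\end{proof}

\section{Application to quasi-perfect codes}
For every code in Theorem \ref{th_DT}, formula \eqref{eq_iter} with $k=r-g-2$ gives the spectrum directly from that of the starting code of length $2^g+1$.

The starting code $\{00\}$ has enumerator $x^2$. With $n=2N$ we recover the classical enumerator of the extended Hamming code of length $n$ \cite{MWS}:
\begin{equation*}
\frac{(x+y)^n+(x-y)^n+(2n-2)(x^2-y^2)^{n/2}}{2n}.
\end{equation*}

The starting code $\{00000,11111\}$ has enumerator $x^5+y^5$. Hence, for $r\ge5$ and $N=2^{r-4}$, the Panchenko code $\Pi_r$ has enumerator
\begin{equation*}
\frac{P_N^5+Q_N^5+(N-1)(x^2-y^2)^{5N/2}}{N}.
\end{equation*}
For instance, the $[10,5,4]$ code $\Pi_5$ has $W_5(1,z)=1+10z^4+16z^5+5z^8$.

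\end{document}
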